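# Distributed Empirical Risk Minimization under the Misranking Loss: The Exact Limit on the Number of Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms for pairwise empirical risk minimization typically see the data only through the empirical risks of the individual machines. For smooth losses, iteration recovers the efficiency of the global U-estimator even when the number of machines $K$ far exceeds the local sample size $n$. This paper determines how large $K$ can be for the 0–1 misranking loss. When a covariate density has $\beta$ bounded derivatives, the minimax mean squared error of estimators built from the local risks is of order $N^{-1}+(nN)^{-4\beta/(4\beta+1)}$, where $N=nK$. A uniformly efficient estimator of this kind exists if and only if $K=o(n^{4\beta-1})$. The lower bound allows any smoothing of the loss and any number of rounds, and an algorithm with $O(\log N)$ rounds attains it. In contrast, minimizing the averaged risk and averaging the local minimizers both lose efficiency at $K\asymp n$. Composing these two methods is efficient for $K=o(n^3)$, which is optimal when $\beta=1$.

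## 1. Introduction

In ranking, the quality of a scoring rule is the probability that it orders a pair of objects wrongly. The empirical version of this risk is a U-statistic. When the sample is spread over $K$ machines of size $n$, most of its pairs straddle two machines and are not available to either.

Chen, Wan, Zhang and Zhou (2023) showed that these pairs are not needed when the loss is smooth and convex. Their algorithms use only the $K$ local empirical risks, and iteration removes the restriction $K=o(n)$ that limits naive averaging. The misranking loss appears among their examples, and for such losses they suggest a smooth substitute. However, a fixed substitute generally changes the parameter being estimated, and their theory does not cover one that sharpens with the sample size.

This leaves a question about the local risks themselves. *For how many machines do they still contain enough information to estimate the best linear ranking rule efficiently?* We give the exact answer, which is summarized below.

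| Method | Order of the mean squared error (MSE) | Range of efficiency |
|---|---|---|
| Average of the local minimizers | $N^{-1}+n^{-2}$ | $K=o(n)$ |
| Minimizer of the averaged risk | $N^{-1}+(nN)^{-2/3}$ | $K=o(n)$ |
| Best use of the local risks | $N^{-1}+(nN)^{-4\beta/(4\beta+1)}$ | $K=o(n^{4\beta-1})$ |

The first row is sharp in a Gaussian example, the second for every distribution in our class, and the third in the minimax sense. The global estimator has MSE $O(N^{-1})$ over the same class. Our main result is the lower bound in the third row. It shows that this loss imposes a limit on $K$ that neither smoothing nor iteration can remove.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 defines two estimators, and Section 5 states the results. Section 6 concludes, and the Appendix contains the proofs.

## 2. A Review of Related Studies

The global estimator is the maximum rank correlation estimator of Han (1987), whose asymptotic normality is due to Sherman (1993). Chen and Peng (2021) and Vogel et al. (2019) studied averages of local U-statistics, and Clémençon et al. (2016) gave risk bounds for incomplete U-statistics. Zhang et al. (2026) treated distributed rank regression with a smooth convex loss. Gopalan et al. (2025) bounded the number of bits needed to estimate a pairwise expectation. Our restriction is on the information used, and messages may have any length.

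For discontinuous losses of a single observation, Kim and Pollard (1990) established cube-root asymptotics. Shi et al. (2018) and Banerjee et al. (2019) studied averages of such estimators. Horowitz (1992, 1993) showed that smoothing gives the optimal rate for binary response, and Chen et al. (2022) used iterated smoothing to remove the restriction on the number of machines. In that setting the local risks add up to the global risk, which fails for pairwise losses. Chiang and Rafi (2026) studied competing Gaussian and cube-root terms for multiway arrays. Proposition 1(iii) below is a result of that kind for within-machine pairs.

Our proofs use several known ideas.

- The random-sign perturbations come from lower bounds for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our rate is theirs with the number of pairs $N^2$ replaced by $nN$.
- The loss of first-order information under an unknown shift is familiar from multi-reference alignment (Bandeira et al., 2020).
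- High-order differences go back to Fabian (1967), and Hong et al. (2015) studied numerical derivatives in extremum estimation.
- The bias bound uses exchangeable pairs (Stein, 1986).

## 3. Preliminaries and Problem Formulation

### 3.1 The Ranking Risk

Let $Z=(V,X,Y)\sim P$, where $V\in\mathbb R$ and $X\in\mathbb R^p$ are covariates and $Y$ is a real response. Write $U=(X,Y)$. The dimension $p$ is fixed. Objects are ranked by $V+\theta^\top X$, and the loss is
$$\ell(\theta;z,z')=I\big\{(y-y')\big(v-v'+\theta^\top(x-x')\big)<0\big\}.$$
The target $\theta^*$ minimizes $\mathcal L_0(\theta)=\mathbb E\,\ell(\theta;Z,Z')$. For binary $Y$, it maximizes the area under the ROC curve. No regression model is assumed.

Each machine holds $n\ge2$ of the $N=nK$ i.i.d. observations. The local risks and their average are
$$\mathcal L_n^k(\theta)=\binom n2^{-1}\sum_{i<j}\ell(\theta;Z_{k,i},Z_{k,j}),\qquad \widetilde{\mathcal L}_N=\frac1K\sum_{k=1}^K\mathcal L_n^k .$$
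Let $\Theta$ be a compact convex set with $0$ in its interior. The *global estimator* $\widehat\theta_N$ minimizes the complete U-statistic over $\Theta$. The *block estimator* $\check\theta_N$ minimizes $\widetilde{\mathcal L}_N$ over $\Theta$. For a smooth convex loss, the block estimator is the fixed point of the iterations of Chen et al. (2023). Ties may be broken by any measurable, possibly randomized, rule.

### 3.2 Estimators Based on the Local Risks

Let $\mathcal A$ be the class of all, possibly randomized, functions of
$$\{(V_{k,i}-V_{k,1},\,X_{k,i},\,Y_{k,i}):\ i\le n,\ k\le K\}.$$
These variables determine every $\mathcal L_n^k$. They also determine the local risks of every loss that depends on the scores through their difference. Hence $\mathcal A$ contains all algorithms that exchange values, derivatives or minimizers of such risks, with any smoothing and any number of rounds.

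An estimator $T$ is *efficient* at $P$ if $N\,\mathbb E\|T-\widehat\theta_N\|^2\to0$ as $N\to\infty$. It is *uniformly efficient* over a class if this convergence is uniform in $P$.

## 4. Distributed Estimation

### 4.1 The FD-ERM Estimator

The local risks are piecewise constant, so we replace their gradients by finite differences (FD). Choose $a_1,\dots,a_\beta$ with $2\sum_j a_jj^{2l-1}=I(l=1)$ for $l=1,\dots,\beta$, and set
$$[\nabla_h\phi(\theta)]_i=h^{-1}\sum_{j=1}^\beta a_j\{\phi(\theta+jhe_i)-\phi(\theta-jhe_i)\}.$$
If the derivatives of $\phi$ of order $2\beta+1$ are bounded, then $\nabla_h\phi-\nabla\phi=O(h^{2\beta})$.

> **Algorithm 1.** The machines evaluate their risks on a fixed $\epsilon$-net of $\Theta$. The master takes a minimizer $\theta_0$ of $\widetilde{\mathcal L}_N$ on the net.
>
> For $j=0,\dots,2J-1$, the master sends $\theta_j$, and machine $k$ returns $\nabla_h\mathcal L_n^k(\theta_j)$. The master lets $\theta_{j+1}$ be the projection of $\theta_j-\alpha\nabla_h\widetilde{\mathcal L}_N(\theta_j)$ onto $\Theta$.
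>
> The output is $\widetilde\theta_N=\theta_{2J}$.

After initialization, every message is a $p$-vector.

### 4.2 The TL-ERM Estimator

The two-level (TL) estimator uses no smoothing. Given $1\le m\le K$, divide the machines into groups of sizes $m_g\in[m,2m)$. Let $\check\theta^{\,g}$ be the block estimator computed within group $g$, and put
$$\bar\theta^{(m)}=\sum_g\frac{m_g}{K}\,\check\theta^{\,g}.$$
The choice $m=1$ gives the naive average, and $m=K$ gives the block estimator.

## 5. Theoretical Results

Fix an integer $\beta\ge1$ and a constant $M\ge1$. Let $\mathfrak P_\beta$ be the class of distributions satisfying the following conditions.

**Condition 1.** $\mathbb E\|X\|^{16\beta}\le M$.

**Condition 2.** For every $u$, the density $f(\cdot|u)$ of $V$ given $U=u$ is positive and $\beta$ times continuously differentiable. For $0\le j\le\beta$, it satisfies $|f^{(j)}|\le M$ and $\int (f^{(j)})^2/f\,dv\le M$.

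**Condition 3.** The closed ball of radius $1/M$ about $\theta^*$ lies in $\Theta$, and
$$\mathcal L_0(\theta)-\mathcal L_0(\theta^*)\ge M^{-1}\min(\|\theta-\theta^*\|^2,1)\quad\text{for all }\theta\in\mathbb R^p .$$

Constants $c,C>0$ depend only on $(p,\beta,M,\Theta)$ unless stated otherwise. Put $\tau(\theta;z)=\mathbb E\,\ell(\theta;z,Z')$, $g=\nabla\tau(\theta^*;\cdot)$ and $H=\nabla^2\mathcal L_0(\theta^*)$. With $\mathbb P_N$ the empirical measure, define
$$\Gamma_N=2\mathbb P_Ng,\qquad \Lambda_N=-H^{-1}\Gamma_N,\qquad \Sigma=4H^{-1}\mathbb E[gg^\top]H^{-1}.$$
Let $B=K\binom n2$ be the number of available pairs, and let $\delta=N^{-1/2}+B^{-1/3}$.

Let $q_{u,u'}$ be the density of $V'-V$ given $(U,U')=(u,u')$. Let $W$ be a continuous centered Gaussian process with $W(0)=0$ and $\mathbb E\{W(t)-W(t')\}^2=\nu(t-t')$, where
$$\nu(t)=\mathbb E\big[I(Y\ne Y')\,|t^\top(X-X')|\;q_{U,U'}(\theta^{*\top}(X-X'))\big].$$

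**Proposition 1.** *Let $P\in\mathfrak P_\beta$ and $R=\check\theta_N-\theta^*-\Lambda_N$. Then $\Sigma$ is positive definite, and the following hold.*

*(i) $\mathbb E\|\check\theta_N-\theta^*\|^2\le C\delta^2$ and $\|\mathbb E\check\theta_N-\theta^*\|\le C\delta^2$.*

*(ii) If $K\le2n$, then $N\,\mathbb E\|R\|^2\le C(K/n)^{1/4}$.*

*(iii) If $P$ is fixed, $K\to\infty$ and $n=O(K)$, then $(\sqrt N\Lambda_N,B^{1/3}R)$ converges in distribution to a pair of independent vectors. The first is $\mathcal N(0,\Sigma)$. The second is*
$$\xi=\arg\min_t\{\tfrac12t^\top Ht+W(t)\},$$
*which is not almost surely zero.*

Applying (ii) to one machine of size $N$ gives
$$\mathbb E\|\widehat\theta_N-\theta^*-\Lambda_N\|^2\le CN^{-5/4}.\tag{1}$$
Since $NB^{-2/3}\asymp(K/n)^{1/3}$, the block estimator is efficient if and only if $K=o(n)$. For $K\gg n$, it is not even $\sqrt N$-consistent. The next theorem shows that the same averaged risk can be used more effectively.

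**Theorem 2.** *There are constants $\alpha,\epsilon,C_0>0$ such that Algorithm 1, with $h=(nN)^{-1/(4\beta+1)}$ and $J=\lceil C_0\log N\rceil$, satisfies*
$$\sup_{P\in\mathfrak P_\beta}\mathbb E\|\widetilde\theta_N-\theta^*-\Lambda_N\|^2\le C\big(h^{4\beta}+h^2/N\big).$$

No estimator in $\mathcal A$ has a better rate for $\theta^*$.

**Theorem 3.** *Let $M\ge M_0(p,\beta,\Theta)$ and $c_0>0$. If $K\ge c_0n^{4\beta-1}$ and $N$ is large enough, then for both $A=\theta^*$ and $A=\widehat\theta_N$,*
$$\inf_{T\in\mathcal A}\ \sup_{P\in\mathfrak P_\beta}\mathbb E\|T-A\|^2\ge c\,(nN)^{-4\beta/(4\beta+1)}.$$
*The constant $c$ and the required size of $N$ may also depend on $c_0$.*

**Corollary 4.** *Let $M\ge M_0$. For all large $N$,*
$$\inf_{T\in\mathcal A}\ \sup_{P\in\mathfrak P_\beta}\mathbb E\|T-\theta^*\|^2\asymp \frac1N+(nN)^{-4\beta/(4\beta+1)}.$$
*The class $\mathcal A$ contains a uniformly efficient estimator if and only if $K=o(n^{4\beta-1})$. FD-ERM attains the rate, and it is uniformly efficient throughout this range.*

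The reason for the limit is that $\nabla\mathcal L_0$ is a quadratic functional of the conditional densities. A rapid oscillation shared by two of these densities moves $\theta^*$ by the square of its amplitude. Local risks do not record the origin of the $V$-axis, so the oscillation cannot be aligned across machines. Only within-machine pairs can reveal it.

For $\beta=1$, the optimum is also attained without smoothing.

**Theorem 5.** *Let $\delta_m^2=(mn)^{-1}+(mn^2)^{-2/3}$. Uniformly over $\mathfrak P_\beta$,*
$$\mathbb E\|\bar\theta^{(m)}-\theta^*\|^2\le C\Big(\frac mK\delta_m^2+\delta_m^4\Big).$$
*If $m\le n$, then also*
$$N\,\mathbb E\|\bar\theta^{(m)}-\widehat\theta_N\|^2\le C\Big\{\Big(\frac mn\Big)^{1/4}+\frac K{m^2n}\Big\}.$$
*With $m=\lceil\max(K^{1/3},K^{3/5}n^{-4/5})\rceil$, the MSE is $O(N^{-1}+(nN)^{-4/5})$, and TL-ERM is uniformly efficient whenever $K=o(n^3)$.*

Taking $m=1$ shows that the naive average is efficient for $K=o(n)$. That range cannot be enlarged in general.

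**Example 1 (Bias of the naive average).** Let $V,X_0,\varepsilon$ be independent standard normal variables. Put $Y=V+\varepsilon$, $X=X_0-V$ and $\Theta=[-1,1/3]$. Then
$$\mathcal L_0(\theta)=\frac1\pi\arccos\frac{1-\theta}{\sqrt{2(1-\theta)^2+2\theta^2}},$$
and Conditions 1–3 hold with $\theta^*=0$ for large $M$.

Each machine reports its smallest or largest minimizer $\widehat\theta$ with equal probability. These exist because $\ell$ is lower semicontinuous. The score is a positive multiple of $V+\vartheta X_0$, where $\vartheta=\theta/(1-\theta)\in[-1/2,1/2]$. Changing the sign of $X_0$ shows that $\widehat\vartheta$ is symmetric. Therefore
$$\mathbb E\widehat\theta=\mathbb E\frac{\widehat\vartheta}{1+\widehat\vartheta}=-\mathbb E\frac{\widehat\vartheta^2}{1-\widehat\vartheta^2}\le-\frac cn .$$
For large $n$, the last step follows from (1) and $\Sigma>0$. For bounded $n$, it holds because $\widehat\vartheta\ne0$ almost surely. Efficiency thus requires $N/n^2\to0$, that is, $K=o(n)$.

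## 6. Conclusions

For the misranking loss, the local risks support uniformly efficient estimation exactly when $K=o(n^{4\beta-1})$. Exact minimization of their average stops working much earlier, at $K\asymp n$.

The lower bound concerns $\mathcal A$. It does not cover protocols that compare covariate values across machines, and it need not hold under a correctly specified regression model. The tuning of FD-ERM uses $\beta$ and $M$, while TL-ERM requires exact minimization of a discontinuous function. Growing dimension is not treated.

## Appendix A.

Relabel the data as $Z_1,\dots,Z_N$. Let $\mathcal E$ be the set of within-machine pairs $i<j$, so that $|\mathcal E|=B\asymp nN$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable; constants may depend on $q$. The suprema below are measurable after completion of the probability space.

For a kernel $k$, let
$$\pi k(z,z')=k(z,z')-\mathbb Ek(z,Z')-\mathbb Ek(Z,z')+\mathbb Ek(Z,Z').$$
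Hoeffding's decomposition is
$$\widetilde{\mathcal L}_N(\theta)=\mathcal L_0(\theta)+2(\mathbb P_N-P)\tau(\theta;\cdot)+D(\theta),\qquad D(\theta)=\frac1B\sum_{\mathcal E}\pi\ell(\theta;Z_i,Z_j).\tag{2}$$

### A.1 Auxiliary Lemmas

**Lemma 6.** *For $j=1,2$, we have $\|\nabla^j\tau(\theta;z)\|\le C(1+\|x\|)^j$. The derivatives of $\mathcal L_0$ up to order $2\beta+1$ are bounded by $C$. If $\|\theta-\theta'\|\le r$, then $|\ell(\theta;\cdot)-\ell(\theta';\cdot)|\le F_r$, where*
$$F_r(z,z')=I\{|v-v'+\theta'^\top(x-x')|\le r\|x-x'\|\},\qquad \mathbb EF_r(z,Z')\le Cr(1+\|x\|).$$

**Proof.** Let $G(\cdot|u)$ and $Q_{u,u'}$ be the distribution functions of $f(\cdot|u)$ and $q_{u,u'}$. Then
$$\tau(\theta;z)=\mathbb P(y>Y')-\mathbb E\big[\operatorname{sgn}(y-Y')\,G(v+\theta^\top(x-X')\mid U')\big],$$
$$\mathcal L_0(\theta)=\mathbb P(Y>Y')-\mathbb E\big[\operatorname{sgn}(Y-Y')\,Q_{U,U'}(\theta^\top(X-X'))\big].\tag{3}$$
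Condition 2 gives $\int|f^{(j)}|\le\sqrt M$. Thus, for $j,j'\le\beta$,
$$q_{u,u'}^{(j+j')}(t)=(-1)^j\int f^{(j')}(v+t|u')f^{(j)}(v|u)\,dv$$
is bounded by $M^{3/2}$. Differentiating under the expectations proves the first two claims. The bound by $F_r$ follows from the definition of $\ell$, and its mean is bounded using $f\le M$. ∎

**Lemma 7.** *Let $q\ge2$.*

*(a) $\big\|\sup_{\theta\in\mathbb R^p}|\widetilde{\mathcal L}_N-\mathcal L_0|\big\|_q\le CN^{-1/2}$.*

*(b) Suppose $\phi_0=0$ and $t\mapsto\phi_t(z)$ is $L(z)$-Lipschitz on $\|t\|\le r$. Then*
$$\Big\|\sup_{\|t\|\le r}|(\mathbb P_N-P)\phi_t|\Big\|_q\le Cr\|L\|_qN^{-1/2}.$$

*(c) Let $\mathcal K\ni0$ be a VC-subgraph class of kernels with bounded index and envelope $F$. Let $(Z_j')$ be an independent copy of the sample. Then*
$$\Big\|\sup_{k\in\mathcal K}\Big|\sum_{\mathcal E}\pi k(Z_i,Z_j)\Big|\Big\|_q\le C\Big\|\Big\{\sum_{\mathcal E}F^2(Z_i,Z_j')\Big\}^{1/2}\Big\|_q .$$
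*In particular, for every $\theta'$ and $r>0$,*
$$\Big\|\sup_{\|\theta-\theta'\|\le r}|D(\theta)-D(\theta')|\Big\|_q\le C\sqrt{(r+1/N)/B}.\tag{4}$$

**Proof.** The set $\mathcal E$ splits into at most $n$ matchings, each with $K\lfloor n/2\rfloor\ge N/3$ pairs. The losses are indicators of a VC class, being negativity sets of a $(p+1)$-dimensional space of functions.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L^q$ norm of the supremum of an empirical process by a constant times its uniform entropy integral times the $L^q$ norm of its envelope. Applying it to each matching proves (a). Applying it with envelope $rL$ and covering numbers $(3/\varepsilon)^p$ proves (b).

For (c), the decoupling inequality replaces $Z_j$ by $Z_j'$ at the cost of a universal factor (de la Peña and Giné, 1999, Theorem 3.1.1). That theorem allows the kernel to depend on $(i,j)$, so it applies to $\mathcal E$. Symmetrizing in each sample reduces the sum to $\sum_{\mathcal E}\epsilon_i\epsilon_j'k(Z_i,Z_j')$ with independent signs.

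Given the data, this Rademacher chaos has subexponential increments in the Euclidean distance between coefficient arrays. Its supremum therefore has $L^q$ norm at most $C\int\log\mathcal N(\varepsilon)\,d\varepsilon$, where $\mathcal N$ is the covering number (ibid., Corollary 5.1.8). By the VC covering bound, this integral is at most $C(\sum_{\mathcal E}F^2)^{1/2}$.

For (4), take $F=F_r$. The sum over each matching is binomial with mean at most $CNr$. Hence $\|\sum_{\mathcal E}F_r\|_{q/2}\le Cn(Nr+1)$. ∎

### A.2 Proof of Proposition 1

**Step 1: Tails.** For $r\ge\delta$, (2) and Lemma 7 bound the $L^8$ norm of
$$\sup_{\|t\|\le r}\big|(\widetilde{\mathcal L}_N-\mathcal L_0)(\theta^*+t)-(\widetilde{\mathcal L}_N-\mathcal L_0)(\theta^*)\big|$$
by $C(r/\sqrt N+\sqrt{r/B})\le Cr\delta$. Apply Markov's inequality and Condition 3 on dyadic shells, and use Lemma 7(a) for $\|t\|>1$. For $r\le1$, this gives
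$$\mathbb P\big\{\widetilde{\mathcal L}_N(\theta^*+t)\le\widetilde{\mathcal L}_N(\theta^*)\text{ for some }\|t\|>r\big\}\le C(\delta/r)^8 .$$
Thus $\check\theta_N$ minimizes $\widetilde{\mathcal L}_N$ over all of $\mathbb R^p$, except on an event of probability at most $C\delta^8$.

Put $\check t=\check\theta_N-\theta^*$. Since $\Theta$ is bounded, $\mathbb P(\|\check t\|>r)\le C(\delta/r)^8$ for all $r>0$. This proves the first bound in (i). The vector $\Lambda_N$ satisfies the same tail bound, because $\|\Lambda_N\|_8\le CN^{-1/2}$.

For any process $\Xi$, the Cauchy–Schwarz inequality on dyadic shells now yields the implication
$$\Big\|\sup_{\|t\|\le r}|\Xi(t)|\Big\|_2\le a(r/\delta)^3\ \text{ for all } r\ge\delta\quad\Longrightarrow\quad\mathbb E|\Xi(\check t)|+\mathbb E|\Xi(\Lambda_N)|\le Ca.\tag{5}$$

**Step 2: Part (ii).** Let
$$\Xi(t)=\widetilde{\mathcal L}_N(\theta^*+t)-\widetilde{\mathcal L}_N(\theta^*)-\tfrac12t^\top Ht-t^\top\Gamma_N .$$
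By Lemmas 6 and 7, the norm in (5) is at most $C(r^3+r^2/\sqrt N+\sqrt{r/B})$. Off the exceptional event, comparing $\check t$ with $\Lambda_N$ gives $\frac12R^\top HR\le\Xi(\Lambda_N)-\Xi(\check t)$. The exceptional event contributes at most $C\delta^4$ to $\mathbb E\|R\|^2$. Therefore
$$\mathbb E\|R\|^2\le C\big(\delta^3+\sqrt{\delta/B}\big).$$
When $K\le2n$, we have $\delta\asymp N^{-1/2}$, and (ii) follows.

**Step 3: Bias.** Fix a unit vector $e$. Replacing every $V_i$ by $V_i+b\,e^\top X_i$ changes $\ell(\theta;\cdot)$ into $\ell(\theta+be;\cdot)$. By Condition 2, the resulting density is differentiable in $L^1$ at $b=0$, with centered score
$$s(z)=-e^\top x\,f'(v|u)/f(v|u).$$
The variable $\Phi=\min_{\mathbb R^p}\widetilde{\mathcal L}_N$ is unchanged by this replacement. Differentiating expectations in $b$ gives
$$e^\top\nabla\mathcal L_0(\theta)=2\,\mathbb E[s(Z)\tau(\theta;Z)],\qquad\sum_i\mathbb E[s(Z_i)\Phi]=0.\tag{6}$$
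The first identity implies $e^\top He=2\mathbb E[s\,e^\top g]$. Hence $e^\top g$ is not almost surely zero, and $\Sigma$ is positive definite.

Let a superscript $(i)$ denote replacement of $Z_i$ by an independent copy $Z^\circ$. Swapping $Z_i$ and $Z^\circ$ shows that every bounded statistic $\Upsilon$ satisfies
$$\mathbb E\big[\{s(Z_i)-s(Z^\circ)\}^+(\Upsilon-\Upsilon^{(i)})\big]=\mathbb E[s(Z_i)\Upsilon].\tag{7}$$
Define
$$k_\theta(z,z')=\mathbb E\big[\{s(z)-s(Z^\circ)\}^+\{\ell(\theta;z,z')-\ell(\theta;Z^\circ,z')\}\big],$$
$$\Psi(\theta)=\frac1B\sum_{\mathcal E}\{k_\theta(Z_i,Z_j)+k_\theta(Z_j,Z_i)\}.$$
By (6) and (7), $\mathbb E\Psi(\theta)=e^\top\nabla\mathcal L_0(\theta)$ for fixed $\theta$.

Let $\theta^\dagger$ be a minimizer over $\mathbb R^p$ that equals $\check\theta_N$ off the exceptional event. Then
$$\Phi-\Phi^{(i)}\ge\widetilde{\mathcal L}_N(\theta^\dagger)-\widetilde{\mathcal L}_N^{(i)}(\theta^\dagger).$$
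Take $\Upsilon=\Phi$ in (7), sum over $i$ and integrate out $Z^\circ$. By (6), we obtain $\mathbb E\Psi(\theta^\dagger)\le0$. Since $\|\sup|\Psi|\|_2\le C$, it follows that $\mathbb E\Psi(\check\theta_N)\le C\delta^4$.

It remains to control the centered process $\bar\Psi(\theta)=\Psi(\theta)-e^\top\nabla\mathcal L_0(\theta)$. The two projections of $k_\theta$ are
$$\mathbb E\big[\{s(z)-s(Z^\circ)\}^+\{\tau(\theta;z)-\tau(\theta;Z^\circ)\}\big]\quad\text{and}\quad\mathbb E[s(Z)\ell(\theta;Z,z)].$$
By Lemma 6 and $|f'|\le M$, both are Lipschitz in $\theta$ with the square-integrable constant $C(1+|s(z)|)(1+\|x\|)$.

For the degenerate part of $k_\theta-k_{\theta^*}$, fix $Z^\circ=z^\circ$ and apply Lemma 7(c) to each of its two terms. The envelopes are $|s(z)-s(z^\circ)|F_r(z,z')$ and $|s(z)-s(z^\circ)|F_r(z^\circ,z')$. Their second moments, averaged over $z^\circ$, are at most $Cr$, as one sees by integrating over $z'$ first. Minkowski's inequality gives
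$$\Big\|\sup_{\|t\|\le r}|\bar\Psi(\theta^*+t)-\bar\Psi(\theta^*)|\Big\|_2\le C\big(r/\sqrt N+\sqrt{r/B}\big).$$
Now (5) and $\mathbb E\bar\Psi(\theta^*)=0$ give $e^\top\mathbb E\nabla\mathcal L_0(\check\theta_N)\le C\delta^2$ for every unit $e$. Since $\nabla\mathcal L_0(\check\theta_N)=H\check t+O(\|\check t\|^2)$, part (i) follows.

**Step 4: Part (iii).** Put $r=B^{-1/3}$. The sequence $1/(r\sqrt N)\asymp(n/K)^{1/6}$ is bounded, so we may pass to a subsequence on which it tends to some $\lambda\ge0$. Define
$$W_N(t)=r^{-2}\{D(\theta^*+rt)-D(\theta^*)\}.$$
Uniformly on compact sets,
$$r^{-2}\{\widetilde{\mathcal L}_N(\theta^*+rt)-\widetilde{\mathcal L}_N(\theta^*)\}=\tfrac12t^\top Ht+\lambda t^\top\sqrt N\Gamma_N+W_N(t)+o_{\mathbb P}(1).$$
The summands of $D$ are orthogonal, and the projections of the loss increments are $O(r)$ in $L^2$. Hence
$$\mathbb E\{W_N(t)-W_N(t')\}^2=r^{-1}\mathbb E\{\ell(\theta^*+rt)-\ell(\theta^*+rt')\}^2+O(r)\to\nu(t-t').$$

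The variable $W_N(t)$ is uncorrelated with $\Gamma_N$ and is a sum of $K$ i.i.d. terms. By (4) for a single machine, the fourth moments of these terms sum to at most
$$CKr^4(n^4r^2+n^2)\le C(1/K+r)\to0 .$$
The corresponding sum for $\sqrt N\Gamma_N$ is $O(1/K)$. Lyapunov's theorem gives finite-dimensional convergence of $(\sqrt N\Gamma_N,W_N)$ to an independent Gaussian pair $(\Gamma,W)$.

For tightness, cover a compact set by $O(\varepsilon^{-p})$ balls of radius $\varepsilon$, and use (4) with $q=4p$. The largest oscillation of $W_N$ on these balls has mean at most $C\varepsilon^{-1/4}\{\varepsilon+(Nr)^{-1}\}^{1/2}$. This suffices because $Nr\to\infty$.

If $\nu(t)=0$ for some $t\ne0$, then $\mathcal L_0$ is constant in direction $t$, contrary to Condition 3. Scaling gives $\mathbb E\sup_{\|t\|\le a}|W(t)|=O(\sqrt a)$, so the limiting criterion attains its minimum. The minimizer is unique, since a continuous Gaussian process with nondegenerate increments almost surely has at most one (Kim and Pollard, 1990, Lemma 2.6).

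By Step 1, $\check t/r$ is tight. The argmin theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) therefore gives its convergence to the minimizer of the limit. Adding a variable $w$ and the term $\|w-\sqrt N\Gamma_N\|^2$ to the criterion makes this convergence joint with that of $\sqrt N\Gamma_N$.

With $t_0=-\lambda H^{-1}\Gamma$, the limit of $R/r$ is
$$\arg\min_t\{\tfrac12t^\top Ht+W(t_0+t)-W(t_0)\}.$$
The increments of $W$ are stationary, so this vector has the law of $\xi$ conditionally on $\Gamma$, for every $\lambda$. Finally, $\frac12t^\top Ht+W(t)<0$ with positive probability for any $t\neq0$. Thus $\xi$ is not almost surely zero. ∎

### A.3 Proof of Theorem 2

Choose a constant $r_0\le1/M$ such that $\nabla^2\mathcal L_0\succeq I/M$ within distance $r_0$ of $\theta^*$. Choose $\alpha$ so that $\alpha\|\nabla^2\mathcal L_0\|\le1$, and $C_0$ so that $(1-\alpha/M)^J\le h^{2\beta}/2$. Choose $\epsilon$ so that some net point has excess risk at most $r_0^2/(2M)$. By Lemma 6, these choices can be made uniformly over $\mathfrak P_\beta$.

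Write $t_j=\theta_j-\theta^*$. Lemma 7(a) gives $\mathbb P(\|t_0\|>r_0)\le CN^{-4}$. Define
$$\zeta(t)=\nabla_h\widetilde{\mathcal L}_N(\theta^*+t)-\nabla\mathcal L_0(\theta^*+t)-\Gamma_N,\qquad\zeta_r=\sup_{\|t\|\le r}\|\zeta(t)\|.$$
The function $\nabla_h\tau(\cdot;z)$ is $C(1+\|x\|)^2$-Lipschitz. At $\theta^*$ it differs from $g(z)$ by at most $Ch(1+\|x\|)^2$. Since $h\ge1/N$, (2) and Lemma 7 give
$$\|\zeta_r\|_8\le C\big\{h^{2\beta}+(r+h)N^{-1/2}+h^{-1}\sqrt{(r+h)/B}\big\}.$$
We have $B\asymp h^{-4\beta-1}$ and $N^{-1/2}\le h^{\beta+1/4}$. With $S=\zeta_{r_0}+\|\Gamma_N\|$, it follows that
$$\|\zeta_h\|_8\le C(h^{2\beta}+hN^{-1/2}),\qquad\|S\|_8\le Ch^{\beta+1/4}.\tag{8}$$

The event $\{\|t_0\|\le r_0,\ MS\le r_0\}$ fails with probability at most $Ch^{8\beta+2}$. By Cauchy–Schwarz, its complement contributes at most $Ch^{4\beta+1}$ to the required expectation. On the event, induction shows that $\|t_j\|\le r_0$, that the projections are inactive, and that
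$$\|t_{j+1}\|\le(1-\alpha/M)\|t_j\|+\alpha S .$$
Thus $\|t_j\|\le h^{2\beta}/2+MS$ for all $j\ge J$.

If $MS>h/2$, then $\|t_{2J}-\Lambda_N\|\le h^{2\beta}+CS$. This case contributes at most $Ch^{4\beta}$, because
$$\mathbb E[S^2I(MS>h/2)]\le Ch^{-6}\,\mathbb ES^8\le Ch^{8\beta-4}\le Ch^{4\beta}.$$
If $MS\le h/2$, then $\|t_j\|\le h$ for $j\ge J$, and
$$t_{j+1}-\Lambda_N=(I-\alpha H)(t_j-\Lambda_N)-\alpha\{\nabla\mathcal L_0(\theta^*+t_j)-Ht_j+\zeta(t_j)\}.$$
The term in braces has norm at most $C(h^{4\beta}+S^2)+\zeta_h$. After $J$ further steps,
$$\|t_{2J}-\Lambda_N\|\le C(h^{2\beta}+S^2+\zeta_h).$$
The bounds (8) complete the proof. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

**Step 1: A base distribution.** Let $f$ be a smooth, positive, even density that is nonincreasing on $[0,\infty)$. Take it constant on $[-4,4]$ and proportional to $e^{-|v|}$ for $|v|\ge5$. All derivatives of $\log f$ are then bounded.

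Under $P_0$, let $Y$ and the coordinates of $X$ be independent uniform signs. Let $V$ have conditional density $f_0(v,u)=f(v-y)$.

Put $q_0=f*f$, with distribution function $Q_0$. For $a>0$,
$$q_0'(a)=\int_0^\infty f'(v)\{f(a-v)-f(a+v)\}\,dv<0 .$$
By symmetry, $\mathcal L_0(\theta)-\mathcal L_0(0)=\frac14\mathbb E\,w(|\theta^\top(X-X')|)$, where
$$w(a)=Q_0(-2+a)+Q_0(-2-a)-2Q_0(-2).$$
We have $w'(a)=q_0(2-a)-q_0(2+a)>0$ for $a>0$, and $w''(0)=-2q_0'(2)>0$. Hence $w(a)\ge c\min(a^2,1)$. Since $X$ is bounded with identity covariance, Conditions 1–3 hold with $\theta^*=0$ when $M$ is large.

**Step 2: Perturbations.** Put $d=4\beta+1$. Let $\phi$ be smooth and supported in $(0,1)$, normalized so that $\psi=\phi^{(d)}$ has $\int\psi^2=1$. In this subsection, $h=1/L$ for a large integer $L$. For $\sigma\in\{-1,1\}^L$, define
$$\Delta_\sigma(v)=h^\beta\sum_{j=1}^L\sigma_j\psi(v/h-j+1),\qquad f_\sigma(v,u)=f(v-y)+I(x_1=y)\Delta_\sigma(v).$$
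Let $P_\sigma$ have conditional density $f_\sigma$ and the same law of $U$ as $P_0$. Then $\int\Delta_\sigma=0$ and $\int\Delta_\sigma^2=h^{2\beta}$. Conditions 1 and 2 hold uniformly for small $h$.

Each of $Q_{u,u'}$, $q_{u,u'}$ and $q'_{u,u'}$ changes uniformly by $O(h)$. For $q'_{u,u'}$, this uses integration by parts in the term pairing $\Delta_\sigma'$ with $f$. By (3), the risk $\mathcal L_\sigma$ and its first two derivatives are uniformly within $O(h)$ of those under $P_0$.

For small $h$, it follows that $\mathcal L_\sigma$ is uniformly strongly convex on a fixed ball about $0$. Outside that ball, it exceeds its minimum by a fixed amount. Thus $P_\sigma\in\mathfrak P_\beta$ when $M\ge M_0$.

Because $f$ is flat on $[-4,4]$,
$$q_{u,u'}(0)=\int f(v-y)f(v-y')\,dv+I(x_1=y,\ x_1'=y')\,h^{2\beta}.$$
Substitution in (3) gives $\nabla\mathcal L_\sigma(0)=-\frac14h^{2\beta}e_1$. The minimizer is therefore $\theta_\sigma^*=\frac14h^{2\beta}\bar H^{-1}e_1$, where $\bar H$ is the Hessian averaged along the segment from $0$ to $\theta^*_\sigma$. Consequently,
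$$e_1^\top\theta_\sigma^*\ge ch^{2\beta}\quad\text{for every }\sigma.\tag{9}$$

**Step 3: Random shifts.** Let $\kappa$ be a smooth even density supported in $[-1,1]$. Let $t,t'$ be independent with density $\kappa_n(t)=\sqrt n\,\kappa(\sqrt n\,t)$.

On each machine, add an independent copy of $t$ to all its $V$-values. This leaves every $T\in\mathcal A$ unchanged. The shifted data of one machine have density $p_\sigma=\mathbb E_tf_{\sigma,t}^{\otimes n}$, where $f_{\sigma,t}(v,u)=f_\sigma(v-t,u)$. Define $p_0$ in the same way. All densities are relative to products of Lebesgue measure and the law of $U$.

Let $\sigma,\sigma'$ be independent and uniform. Let $\chi^2$ be the chi-squared divergence of $\mathbb E_\sigma p_\sigma^{\otimes K}$ from $p_0^{\otimes K}$, and put $\mu=Kn^2h^{d}$. We claim that
$$\chi^2\le C\mu\qquad\text{if }h\le1/n\text{ and }\mu\le c.\tag{10}$$

Since $\mathbb Et=0$ and $\mathbb Et^2\le1/n$, Jensen's inequality gives
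$$p_0/f_0^{\otimes n}\ge\exp\{-\tfrac12\sup|(\log f)''|\}.$$
Put $w_\sigma=p_\sigma-p_0$ and $\Omega=\int w_\sigma w_{\sigma'}/f_0^{\otimes n}$. Then
$$1+\chi^2=\mathbb E\Big(1+\int\frac{w_\sigma w_{\sigma'}}{p_0}\Big)^K=\sum_{j=0}^K\binom Kj\int\frac{(\mathbb E_\sigma w_\sigma^{\otimes j})^2}{p_0^{\otimes j}}\le\sum_{j\ge0}\frac{(CK)^j}{j!}\,\mathbb E\Omega^j=\mathbb Ee^{CK\Omega}.$$
The change of denominator is valid because every numerator is a square. For the same reason, $\mathbb E\Omega^j\ge0$ for all $j$.

**Step 4: Proof of (10).** Flatness of $f$ and $\int\Delta_\sigma=0$ imply
$$\int\frac{f_{\sigma,t}f_{0,t'}}{f_0}=\varrho(t,t'),\qquad\int\frac{f_{\sigma,t}f_{\sigma',t'}}{f_0}=\varrho(t,t')+\gamma(t,t'),$$
where
$$\varrho=\int\frac{f(v-t)f(v-t')}{f(v)}\,dv,\qquad\gamma=\frac1{2f(0)}\int\Delta_\sigma(v-t)\Delta_{\sigma'}(v-t')\,dv .$$
The function $\varrho$ is smooth, with $\varrho(t,0)=\varrho(0,t')=1$. For $|t|,|t'|\le n^{-1/2}$, this gives
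$$|\varrho-1|\le C/n,\qquad|\partial_t^j\varrho|\le Cn^{-1/2}\quad(1\le j\le d).$$
Also $|\gamma|\le Ch^{2\beta}\le C/n$. Taylor's formula therefore gives
$$\Omega=\mathbb E_{t,t'}\{(\varrho+\gamma)^n-\varrho^n\}\le n\,\mathbb E_{t,t'}[\varrho^{n-1}\gamma]+Cn^2\,\mathbb E_{t,t'}\gamma^2.\tag{11}$$

Fix $\sigma'$ and write $\gamma=\sum_j\sigma_j\gamma_j$. We have $|\gamma_j|\le Ch^{2\beta+1}$, so $\sum_j\gamma_j^2\le Ch^d$.

Let $\tilde\gamma_j$ be obtained from $\gamma_j$ by replacing the $j$th bump $\psi$ in the first factor by $\phi$. Then $\gamma_j=(-h)^d\partial_t^d\tilde\gamma_j$ and $|\tilde\gamma_j|\le Ch^{2\beta+1}$. The bounds on $\varrho$ imply $|\partial_t^j\varrho^{n-1}|\le Cn^{j/2}$ for $0\le j\le d$, so
$$\int|\partial_t^d(\kappa_n\varrho^{n-1})|\,dt\le Cn^{d/2}.$$
Integrate by parts $d$ times in $t$. The first term on the right of (11) becomes $\sum_j\sigma_jb_j$, with
$$|b_j|\le Cn(h\sqrt n)^dh^{2\beta+1}.$$
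Since $h^2n\le h$, we obtain $K^2\sum_jb_j^2\le CK^2n^2h^{2d}\le C\mu^2$.

A Rademacher sum $S$ of variance $a$ satisfies $\mathbb Ee^S\le e^{a/2}$. If $a<1/2$, it also satisfies $\mathbb Ee^{S^2}\le(1-2a)^{-1/2}$. Apply Cauchy–Schwarz to the two terms of (11), and Jensen's inequality in $(t,t')$ to the second. This yields
$$1+\chi^2\le e^{C\mu^2}(1-C\mu)^{-1/4},$$
which proves (10).

**Step 5: Conclusion.** Put $\varepsilon=(nN)^{-2\beta/d}$ and $L=\lceil\eta^{-1}(nN)^{1/d}\rceil$ for a small constant $\eta$. Then $\mu\le\eta^d$ and $h^{2\beta}\ge c\eta^{2\beta}\varepsilon$. The assumption $K\ge c_0n^{4\beta-1}$ gives $nh\le C\eta$ and $N^{-1/2}\le C\varepsilon$. Thus (9) and (10) apply when $\eta$ is small.

Let $\omega^2=\sup_P\mathbb E\|T-A\|^2$, which we may assume finite. For either choice of $A$, (1) shows that every $P\in\mathfrak P_\beta$ satisfies
$$\|\mathbb ET-\theta^*\|\le\omega+CN^{-5/8},\qquad\operatorname{sd}(e_1^\top T)\le\omega+CN^{-1/2}.$$
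By Cauchy–Schwarz, the means of $e_1^\top T$ under the mixture and under $P_0$ differ by at most $\sqrt{\chi^2}$ times its standard deviation under $P_0$. Hence
$$c\eta^{2\beta}\varepsilon\le2\omega+CN^{-5/8}+C\eta^{2\beta+1/2}(\omega+\varepsilon).$$
Choose $\eta$ small and then $N$ large. This gives $\omega\ge c\varepsilon$ and proves Theorem 3. ∎

**Proof of Corollary 4.** Note that
$$N(nN)^{-4\beta/d}=(K/n^{4\beta-1})^{1/d}.$$
Theorem 2 and (1) give the upper bound and the sufficiency of $K=o(n^{4\beta-1})$. If that condition fails, Theorem 3 with $A=\widehat\theta_N$ excludes uniform efficiency along a subsequence.

Theorem 3 with $A=\theta^*$ gives the lower bound on the rate when $K\ge n^{4\beta-1}$. It remains to prove a lower bound $c/N$. Compare $P_0$ with the law obtained by replacing $V$ by $V-N^{-1/2}X_1$, whose target is $N^{-1/2}e_1$. The bound $|\varrho(t,t)-1|\le Ct^2$ shows that the two full samples have chi-squared divergence at most $(1+C/N)^N\le C$. The comparison of means in Step 5 then gives $N^{-1/2}\le2\omega+C\omega$. ∎

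### A.5 Proof of Theorem 5

The group estimators are independent. By Proposition 1(i), each has total variance at most $C\delta_m^2$ and bias of norm at most $C\delta_m^2$. This proves the first bound.

Their linear terms average exactly to $\Lambda_N$. If $m\le n$, Proposition 1(ii) bounds the total variance of the averaged remainders by $C(m/n)^{1/4}/N$. Their mean has norm at most $C\delta_m^2\le C/(mn)$. Together with (1), this proves the second bound.

If $K\le n^3$, the stated choice is $m=\lceil K^{1/3}\rceil\le n$. The second bound is then at most $C(K/n^3)^{1/12}$. This gives MSE $O(1/N)$, and uniform efficiency when $K=o(n^3)$.

If $K>n^3$, then $m\asymp K^{3/5}n^{-4/5}\ge n$. Both $m/K$ and $\delta_m^2$ are of order $(nN)^{-2/5}$, so the first bound gives MSE $O((nN)^{-4/5})$. ∎
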